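# Cuts versus Flows in {0,1,2}-Survivable Network Design: Tight Worst-Case Gaps

Claude

*Autonomous unpublished manuscript*

#### Abstract

Chimani, Kandyba, Ljubić and Mutzel introduced two orientation-based ILP formulations for $\{0,1,2\}$-node-connected network design, DCut and DFlow, and stated that their LP relaxations are equivalent. We show that this is false and determine the exact worst-case ratio of the two bounds. It is $2$ for the problem with pairwise requirements, when the root of the formulation is part of the instance, and $3/2$ for the variant with requirements towards a root.

No cut model that controls a bounded number of nodes at a time closes the gap, in the following sense. The two relaxations are the ends of an infinite hierarchy whose $k$-th level enforces disjointness at any $k$ nodes, and the same ratios hold between every two consecutive levels.

We also show that the integrality gap remains $2$ if one uses all roots simultaneously, convexifies the subproblems on any fixed number of type-2 customers, and adds the node-partition inequalities in which every class contains a type-2 customer.

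## 1 Introduction

Directing the edges of a network is a standard way to strengthen an LP relaxation. The directed model can usually be written with flows or with cuts, and the max-flow min-cut theorem shows that both give the same bound. For 2-node-connectivity, however, the flow to a customer and the flow back to the root compete for the same nodes. We determine how much a cut model loses in this situation, and how far the flow model itself can be from the optimum.

### 1.1 Considered Problems

An instance consists of a simple graph $G=(V,E)$, costs $c\in\mathbb R^E_{\ge0}$, and types $\rho_v\in\{0,1,2\}$. Let $\mathcal R_i$ be the set of nodes of type $i$. The nodes in $\mathcal R_1\cup\mathcal R_2$ are the *customers*. We seek a cheapest subgraph meeting one of the following requirements.

- **2NCON.** Any two nodes $s,t$ are joined by $\min\{\rho_s,\rho_t\}$ internally node-disjoint paths. Here $|\mathcal R_2|\ge2$, and the formulations use a root $r\in\mathcal R_2$. Unless stated otherwise, this root is part of the instance.
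- **2RSN.** Each node $v\ne r$ is joined to a given root $r$ by $\rho_v$ internally node-disjoint paths.

We consider only feasible instances and write $\mathrm{OPT}$ for the optimal cost.

### 1.2 Previous Work

*Orientation-based models.* Directed formulations for edge-connectivity are due to Chopra [3] and to Magnanti and Raghavan [8]. Chimani et al. [2] extended the approach to node-connectivity by means of the following result. Our references to numbered statements of [2] follow its manuscript version.

**Theorem 1 ([2, Theorems 2, 4 and 5])** *Every feasible network for 2RSN or 2NCON has an orientation in which every customer is reachable from $r$, and every $v\in\mathcal R_2\setminus\{r\}$ lies on a simple directed cycle through $r$. For 2NCON one may also require that exactly one arc enters $r$.*

From it they derived the formulations DCut and DFlow. Their Theorem 6 and Corollary 2 state that the two relaxations are equivalent. Consequently, DCut with node-partition inequalities is the strongest model in their comparison.

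Deciding whether two nodes of a digraph lie on a common simple cycle is NP-complete [5], which gives some reason to doubt such an equivalence. That result does not decide the matter, since here the flows are fractional, the costs are symmetric, and the LP chooses the orientation. We know of no earlier counterexample.

*Integrality gaps.* For $Z\subseteq V$ and $S\subseteq V\setminus Z$, let $\delta_{G-Z}(S)$ be the set of edges of $G-Z$ with exactly one end in $S$. We use the following theorem.

**Theorem 2 (Fleischer, Jain and Williamson [4])** *Let requirements $\rho_{st}\in\{0,1,2\}$ be given. Suppose $z\in[0,1]^E$ satisfies $z(\delta_{G-Z}(S))\ge\rho_{st}-|Z|$ whenever $S\cap Z=\emptyset$, $s\in S$ and $t\notin S\cup Z$. Then some subgraph of cost at most $2\sum_e c_ez_e$ contains $\rho_{st}$ internally node-disjoint $s$–$t$ paths for all $s,t$.*

The factor 2 is tight for this undirected relaxation. The standard example is a wheel, whose fractional solution is cut off by node-partition inequalities; see [6,7] for these inequalities. For Steiner trees, directing the edges is known to lower the integrality gap below 2 [1], and indeed to at most $1.898$ [9].

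### 1.3 Our Contribution

We define LP bounds $L_1\le L_2\le\dots\le L_\infty$, where $L_k$ enforces disjointness at any $k$ nodes at a time. The DCut bound is $L_1$ and the DFlow bound is $L_\infty$. We prove the following.

1. For 2NCON and every $k\ge1$, the supremum of $L_{k+1}/L_k$ is $2$, even on planar graphs. For $k=1$ this holds already for the 2-node-connected spanning subgraph problem (Theorems 3 and 4).
2. For 2RSN and every $k\ge1$, the suprema of $L_{k+1}/L_k$ and $L_\infty/L_k$ are $3/2$ (Theorems 5 and 6). There are also 2NCON instances on which the ratio is at least $3/2-\varepsilon$ for every choice of the root (Corollary 1).
3. For 2NCON, DFlow is incomparable with DCut strengthened by the node-partition inequalities of [2]. Each can beat the other by a factor arbitrarily close to 2 (Theorem 7).
4. A common strengthening of these models, which uses all roots and treats any fixed number of type-2 customers exactly, still has integrality gap 2 (Theorem 8). The instances have customers of both types.

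Theorem 1 and the correctness of both *integer* programs are not affected.

## 2 Forward and Backward Flows in a Strip

Let $A$ contain both arcs of every edge, each with the cost of that edge. A *unit $(s,t)$-flow within* $x\in\mathbb R^A_{\ge0}$ is a probability distribution $f$ on simple directed $s$–$t$ paths that uses each arc $a$ with probability at most $x_a$. We write $f(w)$ for the probability that the path contains the node $w$. By flow decomposition, this agrees with the usual notion once circulations are discarded.

A *flow pair* for $v$ consists of a unit $(r,v)$-flow $f$ and a unit $(v,r)$-flow $g$, each within $x$. The pair *respects* a node $w$ if $f(w)+g(w)\le1$.

We construct a subgraph in which the two flows cannot change sides if all its nodes are respected, but can do so at any one of its main nodes that is not.

**Definition 1 (Strip and arm)** A *channel* between nodes $a,b$ is a 4-cycle $a,p,b,p'$ with two new nodes $p,p'$. A *strip of length* $\ell\ge1$ has nodes $a_0,\dots,a_{\ell+1}$ and a channel between $a_i$ and $a_j$ whenever $1\le j-i\le2$. All its nodes have type 0 and all its edges have cost 0. We call $a_\ell$ the *hub* and $a_{\ell+1}$ the *anchor*.

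An *arm* is a strip together with a *head* of size $n\ge2$. The head has nodes $v_1,\dots,v_n\in\mathcal R_2$, joined to the hub by *spokes* of cost 0. It is of one of two kinds.

- A *wheel head* also has the *rim* cycle $a_{\ell+1},v_1,\dots,v_n,a_{\ell+1}$, with edges of cost 1.
- A *bipartite head* also has nodes $t_1,\dots,t_n\in\mathcal R_1$. Each is joined to the anchor and to all $v_i$ by edges of cost 1.

Only $a_0$ and $a_1$ may have neighbours outside the arm.

**Definition 2 (Standard values)** Each channel is directed as a 4-cycle with value 1, so it can be crossed either way. In a wheel head, both arcs of every spoke have value $1/2$, as do the rim arcs in the cyclic order above. In a bipartite head, the arcs from the hub to the $v_i$ have value 1, and all arcs $(v_i,t_j)$ and $(t_j,a_{\ell+1})$ have value $1/n$. All other arcs of the arm have value 0.

The standard values cost $(n+1)/2$ for a wheel head and $n+1$ for a bipartite head. In the latter they support a unit flow from the hub to each $t_j$.

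In the next two lemmas, $r$ lies outside the arm and $v$ is a type-2 node of its head.

**Lemma 1 (Crossing)** *Let $x$ be standard on the arm, and let $0\le i\le\ell$. Suppose some simple directed cycle $C$ through $r$ and $a_i$ consists of arcs of value 1 and avoids the head and all $a_j$ with $j>i$. Then some flow pair for $v$ respects every node outside $\{r,v,a_i\}$.*

*Proof* Consider the sequences $a_i,a_{i+2},a_{i+4},\dots$ and $a_i,a_{i+1},a_{i+3},\dots$, each continued as far as possible. One ends at the hub and the other at the anchor. Call them, together with the channels between consecutive nodes, the *hub route* and the *anchor route*. They can be traversed in both directions. They meet each other, and $C$, only in $a_i$.

Every forward path begins with the part of $C$ from $r$ to $a_i$. Every backward path ends with the part of $C$ from $a_i$ to $r$.

For a bipartite head, the forward path continues along the hub route and the spoke to $v$. The backward path goes from $v$ through a uniformly random $t_j$ to the anchor, and then down the anchor route. The two paths share only $r$, $v$ and $a_i$.

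For a wheel head, the forward path takes the hub route and the spoke with probability $1/2$. Otherwise it takes the anchor route and the rim up to $v$. The backward path takes the spoke and the hub route with probability $1/2$. Otherwise it takes the rest of the rim and the anchor route. Each node of the routes or the head, other than $a_i$ and $v$, is used with probability at most $1/2$ by each flow. Each node of $C$ other than $r$ and $a_i$ is used by only one flow.

In both cases each flow is within $x$. ∎

**Lemma 2 (Alternation)** *Let $x$ be arbitrary, and let $(f,g)$ be a flow pair for $v$ that respects $a_1,\dots,a_\ell$.*

- *If $\ell$ is even, then $f$ avoids the hub with probability at least $f(a_1)$.*
- *If $\ell$ is odd, then $f$ avoids the hub with probability at least $g(a_1)$, and $g$ avoids it with probability at least $f(a_1)$.*

*Proof* For $1\le i<\ell$, the set $\{a_i,a_{i+1}\}$ separates $v$ from $r$. Hence
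$$f(a_{i+1})\ge1-f(a_i)\ge g(a_i),\qquad g(a_{i+1})\ge1-g(a_i)\ge f(a_i).$$
For even $\ell$ this gives $g(a_\ell)\ge f(a_1)$. For odd $\ell$ it gives $g(a_\ell)\ge g(a_1)$ and $f(a_\ell)\ge f(a_1)$. Now use $f(a_\ell)+g(a_\ell)\le1$. ∎

## 3 Orientation-Based Relaxations

### 3.1 The Cut Model and the Flow Model

Both relaxations of [2] minimize the cost of a vector $x\in\mathbb R^A_{\ge0}$ subject to
$$z_{uv}:=x_{uv}+x_{vu}\le1\qquad\forall\, uv\in E,\tag{1}$$
$$x(\delta^-(r))=1\qquad\text{(for 2NCON only)}.\tag{2}$$
Here $\delta^-$ and $\delta^+$ denote entering and leaving arcs. We call $z$ the *projection* of $x$.

DCut adds the following constraints, for sets $S\subseteq V\setminus\{r\}$, nodes $w\ne r$, and sets $S_1,S_2\subseteq V\setminus\{r,w\}$:
$$x(\delta^-(S))\ge1\qquad\text{if }S\cap(\mathcal R_1\cup\mathcal R_2)\neq\emptyset,\tag{3}$$
$$x(\delta^+(S))\ge1\qquad\text{if }S\cap\mathcal R_2\neq\emptyset,\tag{4}$$
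$$x(\delta^-_{G-w}(S_1))+x(\delta^+_{G-w}(S_2))\ge1\qquad\text{if }S_1\cap S_2\cap\mathcal R_2\neq\emptyset.\tag{5}$$

DFlow instead requires a unit $(r,v)$-flow within $x$ for each $v\in\mathcal R_1\setminus\{r\}$. For each $v\in\mathcal R_2\setminus\{r\}$, it requires a flow pair that respects all of $V\setminus\{r,v\}$.

### 3.2 A Hierarchy Between Them

**Definition 3** For $k\in\{1,2,\dots,\infty\}$, let $\mathcal P_k$ be the set of all $x\ge0$ that satisfy (1), (2) and the following conditions.

- Each $v\in\mathcal R_1\setminus\{r\}$ has a unit $(r,v)$-flow within $x$.
- For each $v\in\mathcal R_2\setminus\{r\}$ and each $W\subseteq V\setminus\{r,v\}$ with $|W|\le k$, some flow pair for $v$ respects all nodes of $W$.

Let $L_k$ be the minimum cost over $\mathcal P_k$.

Thus $\mathcal P_\infty$ is the DFlow relaxation in the space of the $x$ variables. The next proposition is the correct form of [2, Theorem 6]: DCut allows a different flow pair for each node.

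**Proposition 1** *The DCut relaxation equals $\mathcal P_1$.*

*Proof* By the max-flow min-cut theorem, (3) and (4) say that the required unit flows exist. Assume this, and fix $v\in\mathcal R_2\setminus\{r\}$ and $w\notin\{r,v\}$. Let $F$ and $B$ be the maximum values of an $(r,v)$-flow and a $(v,r)$-flow in $G-w$ under the capacities $x$. The constraints (5) with $v\in S_1\cap S_2$ say that $F+B\ge1$.

Every unit $(r,v)$-flow has $f(w)\ge\max\{0,1-F\}$. This value is attained: if we impose it as a node capacity on $w$, every $(r,v)$-cut still has capacity at least 1. Likewise, the least possible value of $g(w)$ is $\max\{0,1-B\}$. These two minima sum to at most 1 exactly when $F+B\ge1$. ∎

**Example** Let $\mathcal R_2=\{r,v\}$ and $\mathcal R_1=\emptyset$. Give value 1 to the arcs
$$(r,a),\ (a,b),\ (b,v),\ (v,u),\ (u,a),\ (u,b),\ (a,d),\ (b,d),\ (d,r),$$
and 0 to their reversals. The unique forward path avoids $u$ and $d$. There is a backward path avoiding $a$ and another avoiding $b$. Hence $x\in\mathcal P_1$. But every flow pair has $f(a)=f(b)=1$ and $g(a)+g(b)\ge1$, so $x\notin\mathcal P_2$.

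The proof in [2] reroutes flow away from a most overloaded node. It asserts that the paths already avoiding this node cannot contribute to the overload created elsewhere. That step fails here when $g$ is split equally between $a$ and $b$.

This example does not separate the two *bounds*, because its graph can be reoriented at no cost. The constructions in Section 4 make reorientation expensive.

### 3.3 A General Upper Bound

**Proposition 2** *For both problems, $L_1\le L_2\le\dots\le L_\infty\le\mathrm{OPT}\le2L_1$.*

*Proof* The sets $\mathcal P_k$ decrease with $k$, and $L_\infty\le\mathrm{OPT}$ follows from Theorem 1. It remains to verify the hypothesis of Theorem 2 for the projection of any $x\in\mathcal P_1$.

By exchanging the two sides of the cut, we may assume $r\notin S$. If $Z=\emptyset$, use (3) and (4). The only other nontrivial case is $Z=\{w\}$ with $\rho_{st}=2$. If $w\ne r$, use (5) with $S_1=S_2=S$. The case $w=r$ occurs only for 2NCON. There, adding (4) for $S$ and for $V\setminus(S\cup\{r\})$ gives $z(\delta_{G-r}(S))+x(\delta^-(r))\ge2$, and (2) completes the proof. ∎

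By the same verification and Menger's theorem, every integer point of DCut projects to a feasible network.

## 4 Polyhedral Comparison

All our instances have costs in $\{0,1\}$. The bounds are continuous in $c$, so the suprema below are unchanged if costs must be positive.

### 4.1 DCut and DFlow for 2NCON

**Theorem 3** *For all $k\ge1$ and $n\ge2$ there is a planar 2NCON instance with $\mathcal R_1=\emptyset$ and $2+n(5k+n+3)$ nodes such that*
$$L_k\le\frac{n(n+1)}2\qquad\text{and}\qquad L_{k+1}\ge n(n-1).$$

*Proof* Take $n$ arms of length $k$ with wheel heads of size $n$. They share the node $a_0$ and are otherwise disjoint. Add a root $r\in\mathcal R_2$ and join it, at cost 0, to $a_0$ and to the node $a_1$ of each arm.

Each arm has $2k+1$ channels, which gives the stated number of nodes. If channels are drawn as single edges, the graph is obtained by gluing triangles and wheels along edges. Hence it is planar.

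*Upper bound.* Let $x$ be standard on every arm. Give value 1 to $(a_0,r)$ and to every arc $(r,a_1)$, and 0 to their reversals. Then (1) and (2) hold, and the cost is $n(n+1)/2$.

Let $v$ lie in a head and let $|W|\le k$. One of the nodes $a_0,\dots,a_k$ of its arm, say $a_i$, is not in $W$. By Lemma 1 it suffices to find a suitable cycle $C$. If $i\ge1$, take
$$r,\ \ (a_j:\ j<i\text{ odd, increasing}),\ \ a_i,\ \ (a_j:\ j<i\text{ even, decreasing}),\ \ r,\tag{6}$$
where consecutive strip nodes are joined through their channel. If $i=0$, take $r,a_1',a_0,r$, where $a_1'$ belongs to another arm. Thus $x\in\mathcal P_k$.

*Lower bound.* Let $x\in\mathcal P_{k+1}$. Fix an arm and put $\mu=x_{a_1r}$. For a node $v$ of its head, choose a flow pair that respects $a_0,\dots,a_k$.

A backward path avoiding $a_0$ must use $(a_1,r)$. Hence $g(a_0)\ge1-\mu$, and so $f(a_0)\le\mu$. Every forward path meets $a_0$ or $a_1$, and therefore
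$$f(a_1)\ge1-\mu.\tag{7}$$

Now apply Lemma 2. If $k$ is even, $f$ avoids the hub with probability at least $1-\mu$, so the rim arcs entering $v$ have total value at least $1-\mu$. If $k$ is odd, the same holds for $g$ and the rim arcs leaving $v$. In either case these arc sets are disjoint for different $v$, so the arm costs at least $n(1-\mu)$.

By (2), the values $\mu$ of the $n$ arms sum to at most 1. The total cost is therefore at least $n(n-1)$. ∎

The ratio is at least $2-4/(n+1)$, independently of $k$. Thus, for each fixed $\varepsilon>0$, level $k$ can lose a factor $2-\varepsilon$ even when $k=\Omega(|V|)$. At the first level, Steiner nodes are not needed.

**Theorem 4** *For every $n\ge2$ there is a planar 2NCON instance with $\mathcal R_2=V$ such that $L_1\le n(n+2)/2$ and $L_2\ge n(n-1)$.*

*Proof* Take $n$ wheels that share one rim node $o$ and are otherwise disjoint. Each has a hub $h$ and a rim $o,v_1,\dots,v_n,o$. Join a root $r$ to $o$ and to every hub. Rim edges cost 1 and all other edges cost 0. The graph again consists of triangles and wheels glued along edges.

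Give value 1 to $(o,r)$ and, in every wheel, to
$$(r,h),\quad(h,o),\quad(h,v_1),\quad(v_1,v_2).$$
Give value $1/2$ to the other arcs of each directed rim and to both arcs of the spokes $hv_j$ with $j\ge2$. All remaining values are 0. This vector satisfies (1) and (2) and costs $n(n+2)/2$.

The nodes $h$ and $o$ are served by the directed triangle $r,h,o$. For $v_j$, let $h'$ be another hub, and choose each of the following paths with probability $1/2$:
$$f:\quad r,h,v_j\quad\text{or}\quad r,h',o,v_1,\dots,v_j;$$
$$g:\quad v_j,h,o,r\quad\text{or}\quad v_j,\dots,v_n,o,r.$$
For $j=1$, replace the first path of $g$ by $v_1,v_2,h,o,r$. This pair respects every node outside $\{r,v_j,o\}$. To respect $o$ instead, replace the second path of $f$ by $r,h,v_1,\dots,v_j$. Hence the vector lies in $\mathcal P_1$.

Now let $x\in\mathcal P_2$. Fix a wheel and put $\mu=x_{hr}$. A flow pair for $v_j$ that respects $o$ and $h$ satisfies, successively,
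$$g(o)\ge1-\mu,\qquad f(o)\le\mu,\qquad f(h)\ge1-\mu,\qquad g(h)\le\mu.$$
So the rim arcs leaving $v_j$ have total value at least $1-\mu$. Summing over all $j$ and all wheels and using (2) gives $n(n-1)$. ∎

### 4.2 DCut and DFlow for 2RSN

Without constraint (2), a DCut solution can be repaired at a lower price.

**Theorem 5** *Every 2RSN instance satisfies $L_\infty\le\frac32L_1$. If $\mathcal R_1=\emptyset$, then $L_\infty=L_1$.*

*Proof* Let $x\in\mathcal P_1$ have projection $z$, and let $v\in\mathcal R_2\setminus\{r\}$. Give both arcs of each edge $e$ capacity $z_e$, and give each node outside $\{r,v\}$ capacity 1. By (3)–(5), every $(r,v)$-cut consisting of arcs and nodes has capacity at least 2.

Choose an acyclic $(r,v)$-flow $\varphi^v$ of value 2. It uses each edge $e$ in at most one direction, with an amount $\varphi^v_e\le z_e$. Put $\eta_e=\max_v\varphi^v_e$, where an empty maximum is 0.

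We claim that for every $S\subseteq V$ and every $e\in\delta(S)$,
$$\eta(\delta(S)\setminus\{e\})\ge\eta_e.\tag{8}$$
Assume $\eta_e>0$ and choose $v$ with $\varphi^v_e=\eta_e$. If $S$ does not separate $r$ from $v$, the net flow across the cut is zero, so the other edges carry at least $\eta_e$. Otherwise they carry at least $2-\eta_e\ge\eta_e$. This proves (8).

For each arc $a$ of an edge $e$, let $x'_a$ be the point of the interval $[\eta_e/2,\,1-\eta_e/2]$ nearest to $x_a$. We show that $x'\in\mathcal P_\infty$.

*Edge capacities.* The nearest-point map is nondecreasing and commutes with $t\mapsto1-t$. Hence it preserves (1).

*Type-2 customers.* Let $f=\varphi^v/2$ and let $g$ be its reversal. Both are within $x'$, and the pair respects every node outside $\{r,v\}$.

*Type-1 customers.* It suffices to verify (3). If no arc of $\delta^-(S)$ has decreased, the constraint still holds. Otherwise some arc of $\delta^-(S)$, belonging to an edge $e$, now has value $1-\eta_e/2$. By (8), the other arcs of $\delta^-(S)$ have total value at least $\eta_e/2$.

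Finally, write $e=uw$ with $x_{uw}\ge x_{wu}$. Then $x_{uw}\ge z_e/2\ge\eta_e/2$, so this value does not increase. The other value increases by at most $\eta_e/2\le z_e/2$. Thus $x'$ costs at most $3/2$ times as much as $x$.

If $\mathcal R_1=\emptyset$, we can simply give both arcs of $e$ the value $\eta_e/2$, which does not increase the cost. ∎

The factor $3/2$ can be lost at any single level.

**Theorem 6** *For all $k\ge1$ and $n\ge2$ there is a 2RSN instance with $L_k\le2n+2$ and $L_{k+1}\ge3n$.*

*Proof* Take two arms of length $\ell=k+1$ with bipartite heads of size $n$. They share exactly two nodes $b,b'$. In the first arm $(a_0,a_1)=(b,b')$, and in the second $(a_0,a_1)=(b',b)$. Join a new node $s$ to $b$ and $b'$ at cost 0. Call this graph $H$, and let $r=s$.

*Upper bound.* Use the standard values on both arms. Give value 1 to $(r,b')$ and $(b,r)$, and 0 to their reversals. The cost is $2n+2$, and every type-1 customer receives a unit flow through its hub.

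A set $W$ with $|W|\le k$ misses one of the nodes $a_1,\dots,a_{k+1}$ of a given arm. Apply Lemma 1 at that node, using the sequence (6) in the first arm and the reversed sequence in the second. This shows that the vector lies in $\mathcal P_k$.

*Lower bound.* Let $x\in\mathcal P_{k+1}$. Both $x(\delta^+(r))$ and $x(\delta^-(r))$ are at least 1. Since $r$ has degree 2, both equal 1 by (1).

Fix an arm and a type-2 node $v$ of its head. Choose a flow pair for $v$ that respects $a_1,\dots,a_\ell$. We have
$$f(a_1)\ge1-x_{ra_0}=x_{ra_1},\qquad g(a_1)\ge1-x_{a_0r}=x_{a_1r}.$$
Put $\theta=x_{ra_1}$ if $\ell$ is even, and $\theta=x_{a_1r}$ if $\ell$ is odd. By Lemma 2, $f$ avoids the hub with probability at least $\theta$. Hence $\sum_jx_{t_jv}\ge\theta$.

In addition, the arcs entering each $t_j$ have total value at least 1. All these arc sets are disjoint and consist of arcs of cost 1. So the arm costs at least $n+n\theta$.

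The node $a_1$ is $b'$ in one arm and $b$ in the other. The two values of $\theta$ therefore sum to 1, and the total cost is at least $3n$. ∎

The same construction shows that choosing the root well does not restore the equivalence for 2NCON.

**Corollary 1** *For every $k\ge1$ and $\varepsilon>0$ there is a 2NCON instance such that $L_{k+1}>(3/2-\varepsilon)L_k$ for every choice of $r\in\mathcal R_2$.*

*Proof* Take $m\ge2$ copies of $H-s$. Form a ring by joining $b$ in each copy to $b'$ in the next, at cost 0. By symmetry, assume that $r$ lies in the first copy.

Every other copy contains type-2 customers and is left by exactly two edges. These edges play the role of $sb$ and $sb'$ in the preceding lower bound. Hence $L_{k+1}\ge3n(m-1)$.

For the upper bound, take all edges of cost 0 in $H$ and add the path $a_{\ell+1},t_1,v_1,\dots,t_n,v_n$ in each arm. This is a 2-node-connected spanning subgraph of cost $4n$. Orient it by Theorem 1 with root $r$, treating every node as type 2. One arc then enters $s$ and one leaves it.

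Use this orientation, with value 1, on the first copy. Direct the ring, with value 1, as the path through $s$ is directed. Use the standard values on all other copies.

A directed cycle through $s$ now extends to a cycle of value-1 arcs through all other copies. In any chosen arm of those copies, it can be routed through a prescribed $a_i$ with $1\le i\le\ell$, as in Theorem 6. Thus the first copy is served by integral paths, and the others are served as in Theorem 6. Hence $L_k\le4n+(m-1)(2n+2)$. Let $m$ and $n$ grow. ∎

### 4.3 Additional Constraints

We return to 2NCON. Let $w\in V$, and partition $V\setminus\{w\}$ into classes $U_1,\dots,U_p$, *each meeting $\mathcal R_2$*. The node-partition inequality of [2, (36)] is
$$z(\{e\in E(G-w):\ e\text{ joins different classes}\})\ge p-1.\tag{9}$$
Let $L_k^+$ be the bound obtained by adding all these inequalities to $\mathcal P_k$. They are valid, since a feasible network still connects $\mathcal R_2\setminus\{w\}$ after $w$ is deleted. Thus $L_k^+\le\mathrm{OPT}$.

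**Observation 1** *Let $y\in\mathbb R^A_{\ge0}$ have projection at most $z$, and let $u\ne w$. Suppose every node of $\mathcal R_2\setminus\{w,u\}$ sends a unit flow to $u$ within $y$ in $G-w$. Then $z$ satisfies all inequalities (9) for $w$. In particular, this holds if the edges with $z_e=1$ connect $\mathcal R_2\setminus\{w\}$ in $G-w$.*

Indeed, each of the $p-1$ classes not containing $u$ is left by arcs of $G-w$ of total $y$-value at least 1. These arc sets are disjoint.

**Theorem 7** *Let $k\ge1$ and $\varepsilon>0$. Some 2NCON instance satisfies $L_\infty>(2-\varepsilon)L_k^+$, and another satisfies $L_1^+>(2-\varepsilon)L_\infty$.*

*Proof* Since $L_k^+\le L_{k+1}^+$, we may assume that $k$ is even. Take the instance of Theorem 3 with bipartite heads in place of wheel heads. By the same argument, the standard values and the same root arcs give a point of $\mathcal P_k$. It costs $n(n+1)$.

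We check (9) for this point. The strips and the root edges form a 2-node-connected graph $K$. We have $z_e=1$ on $K$ and on all spokes. If $w$ is not a hub, these edges connect $\mathcal R_2\setminus\{w\}$ in $G-w$.

If $w$ is a hub, let $u$ be the anchor of its arm. Direct a spanning tree of $K-w$ towards $u$, and direct the spokes of the other arms towards their hubs. The type-2 nodes in the arm of $w$ reach $u$ through the $t_j$, using the standard values. Observation 1 now gives $L_k^+\le n(n+1)$.

For any $x\in\mathcal P_\infty$, inequality (7) and Lemma 2 give $\sum_jx_{t_jv_i}\ge1-\mu$ for every $v_i$. Counting also the arcs entering the $t_j$, each arm costs at least $n+n(1-\mu)$. Hence $L_\infty\ge2n^2-n$, which proves the first claim for large $n$.

For the second claim we use the standard wheel example. Its rim consists of the type-2 nodes $r,v_1,\dots,v_n$, with edges of cost 1. Its hub has type 0 and its spokes cost 0. Give value $1/2$ to the directed rim and to both arcs of every spoke. This lies in $\mathcal P_\infty$, since each flow can go half through the hub and half along the rim. So $L_\infty\le(n+1)/2$. Inequality (9) at the hub, with singleton classes, gives $L_1^+\ge n$. ∎

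One might hope to beat the factor 2 by combining the two models. We show that even a much stronger relaxation fails to do so.

**Definition 4** For $r\in\mathcal R_2$ and $T\subseteq\mathcal R_2$, an *$(r,T)$-network* is an arc set without opposite arcs such that exactly one arc enters $r$, every customer is reachable from $r$, and every node of $T\setminus\{r\}$ lies on a simple directed cycle through $r$.

For $q\ge1$, let $\mathcal Q_q(r)$ consist of all $x$ that satisfy (1), (2), (9) and the following condition: for every $T\subseteq\mathcal R_2$ with $|T|\le q$, the vector $x$ dominates a convex combination of incidence vectors of $(r,T)$-networks.

Let $M_q$ be the minimum cost of a vector $z$ that lies in the projection of $\mathcal Q_q(r)$ for every $r\in\mathcal R_2$.

Taking $T=\{v\}$ and splitting each cycle at $r$ and $v$ yields a flow pair that respects all other nodes. Hence $L_\infty^+\le M_q$ for every root. Theorem 1 gives $M_q\le\mathrm{OPT}$.

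**Theorem 8** *For all $1\le q<n$ there is a 2NCON instance with $\mathcal R_0=\emptyset$, $|\mathcal R_1|=n$ and $|\mathcal R_2|=n+2$ such that*
$$\frac{\mathrm{OPT}}{M_q}\ge\frac{2(n-q)}{n+1}.$$
*For 2RSN, the supremum of $\mathrm{OPT}/L_\infty$ is $2$.*

*Proof* Let $\mathcal R_2=\{h,v_0,\dots,v_n\}$ and $\mathcal R_1=\{t_1,\dots,t_n\}$. The edges are the spokes $hv_i$, of cost 0, and all edges $v_it_j$, of cost 1.

In a feasible network, the $v_i$ remain connected after $h$ is deleted. Moreover, each $t_j$ is adjacent to some $v_i$. So the edges of cost 1 connect $2n+1$ nodes, and $\mathrm{OPT}\ge2n$.

Put $\alpha=1/(n-q)$. Let $z$ be 1 on the spokes and $\alpha$ elsewhere. Its cost is $n(n+1)/(n-q)$. It is the projection of the vector $x$ given, for $1\le i,j\le n$, by
$$x_{v_0h}=x_{hv_i}=1,\qquad x_{v_it_j}=\alpha,\qquad x_{t_jv_0}=\frac1n,\qquad x_{v_0t_j}=\alpha-\frac1n,$$
and 0 elsewhere. Since $z$ is symmetric in $v_0,\dots,v_n$, it suffices to prove that $x\in\mathcal Q_q(v_0)\cap\mathcal Q_q(h)$.

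Constraints (1) and (2) hold for both roots. For $w\ne h$, the spokes connect $\mathcal R_2\setminus\{w\}$. For $w=h$, every $v_i$ with $i\ge1$ sends a unit flow to $v_0$, split equally over the $t_j$. Thus (9) holds by Observation 1.

Let $|T|\le q$. Choose a set $I\subseteq\{v_1,\dots,v_n\}$ of size $q$ that contains $T\setminus\{h,v_0\}$. Pick $t^*\in\mathcal R_1$ and $v^*\in\{v_1,\dots,v_n\}\setminus I$ uniformly at random, and take the arcs
$$(v_0,h),\quad(h,v_i)\ (i\ge1),\quad(v,t^*)\ (v\in I),\quad(t^*,v_0),\quad(v^*,t_j)\ (1\le j\le n).$$

No two of these arcs are opposite. Exactly one enters $v_0$ and exactly one enters $h$. Every node is reachable from both $v_0$ and $h$. Each $v\in I$ lies on the cycle $v_0,h,v,t^*,v_0$. Hence these arcs form both a $(v_0,T)$-network and an $(h,T)$-network.

For $i\ge1$, the arc $(v_i,t_j)$ is chosen with probability $1/n\le\alpha$ if $v_i\in I$, and with probability $\alpha$ otherwise. The arc $(t_j,v_0)$ is chosen with probability $1/n$. So $x$ dominates the expected incidence vector, and the first claim follows.

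For 2RSN, take $r=v_0$ and $q=1$. The bound $\mathrm{OPT}\ge2n$ still holds, and $x\in\mathcal P_\infty$. Let $n$ grow and use Proposition 2. ∎

**Remark** Grötschel, Monma and Stoer [6] study more general node-partition inequalities, which allow classes whose customers all have type 1. Those inequalities cut off the point above. Theorems 7 and 8 concern the family (9) only.

Together with Proposition 2, our theorems give the following summary.

**Corollary 2** *For all fixed integers $k,q\ge1$, the suprema of the following ratios, over instances with positive denominator, are:*

| Ratio | 2NCON | 2RSN |
|---|:-:|:-:|
| $L_{k+1}/L_k$ | $2$ | $3/2$ |
| $L_\infty/L_k$, including DFlow over DCut | $2$ | $3/2$ |
| $\mathrm{OPT}/L_\infty$ | $2$ | $2$ |
| $L_\infty/L_k^+$ and $L_k^+/L_\infty$ | $2$ | not defined |
| $\mathrm{OPT}/M_q$ | $2$ | not defined |

## 5 Conclusion

DCut and DFlow have the same integer optimum, but their relaxations are the first and last members of a strict infinite hierarchy. For 2NCON with a given root, a single step of this hierarchy can account for the entire integrality gap of 2. For 2RSN, the exact worst-case loss is $3/2$. The speed advantage of DCut reported in [2] can therefore come at the price of a much weaker bound.

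In contrast to the Steiner tree problem, orientation does not lower the integrality gap below 2, even with the strengthenings of Definition 4. We leave open whether the general node-partition inequalities of [6] do so. We also leave open the worst-case ratio of DFlow to DCut for 2NCON when the root is chosen to minimize this ratio; by Corollary 1 and Proposition 2, it lies between $3/2$ and $2$.
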